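# Decentralized Composite Optimization with Compression and Private Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized proximal algorithms with compressed communication converge linearly when all nodes hold the same non-smooth term. We remove this requirement. Each node has a smooth, strongly convex loss on $\mathbb R^p$ with condition number $\kappa_f$. It also has its own regularizer, a sum of arbitrary convex Lipschitz functions of possibly overlapping groups of $b_1,\dots,b_N$ variables. We propose a deterministic algorithm, <u>SL</u>iding with <u>I</u>nscribed ellipsoids and <u>C</u>ompressed <u>E</u>xchanges (SLICE), which reaches accuracy $\epsilon$ on any connected network with
$$\widetilde{\mathcal O}\Big(\big(p\sqrt{\kappa_f}+\textstyle\sum_j b_j^2\big)\log(1/\epsilon)\Big)$$
bits per link. The costs of the smooth and non-smooth parts therefore add, whereas inexact proximal steps make them multiply. No error bound or non-degeneracy condition is used. The computation separates in the same way. For unstructured regularizers, each node needs $\mathcal O(\sqrt{\kappa_f}\log(p/\epsilon))$ gradients and $\mathcal O(p\log(p/\epsilon))$ subgradients. One algorithm thus attains the optimal complexities of accelerated gradient descent and of cutting-plane methods at once.

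**Keywords:** decentralized algorithm, composite optimization, communication compression, gradient sliding, cutting-plane method

## 1. Introduction

The number of transmitted bits often limits the speed of distributed learning. For smooth and strongly convex problems, a few bits per coordinate and per iteration are enough for linear convergence over a network. Li et al. (2021) extended this to composite problems with Prox-LEAD. Their algorithm compresses a variable on which all nodes agree at the optimum, and they point out that this forces every node to use the same non-smooth function. Local constraints and locally chosen penalties are excluded. The restriction appears hard to lift: with node-specific terms, no dimension-independent linear rate is possible in the usual oracle model, even without compression (Alghunaim et al., 2020).

This paper considers the following problem on a connected network of $n$ nodes:
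$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad \Phi(x):=\frac1n\sum_{i=1}^n\Big(f_i(x)+r(x)+\sum_{j=1}^N g_{ij}(M_jx)\Big).\tag{1}$$
The smooth loss $f_i$ and the non-smooth convex functions $g_{ij}$ are *private*, meaning that only node $i$ can evaluate them. The convex function $r$ and the matrices $M_j\in\mathbb R^{b_j\times p}$ are *public*, meaning that all nodes know them. Typically $M_j$ selects a group of coordinates or forms a finite difference. We write
$$s_1=\sum_{j=1}^N b_j,\qquad s_2=\sum_{j=1}^N b_j^2 .$$
Taking $g_{ij}=0$ gives the problem of Prox-LEAD. Taking $N=1$ and $M_1=I$ allows private regularizers without any structure.

**Contribution.** We propose SLICE for problem (1) and prove the following.

- SLICE converges linearly with $\widetilde{\mathcal O}((p\sqrt{\kappa_f}+s_2)\log(1/\epsilon))$ bits per link (Theorem 9). The first term is what accelerated gradient descent sends when there is no regularizer. Up to logarithms, private regularizers are therefore free whenever $s_2\le p\sqrt{\kappa_f}$. This covers separable terms, total variation on grids, and groups of size up to $\sqrt{\kappa_f}$ with bounded overlap.

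- Each node computes $\mathcal O(\sqrt{\kappa_f}\log(s_1/\epsilon))$ gradients and $\mathcal O(s_1\log(s_1/\epsilon))$ subgradients of individual terms (Theorem 5). For unstructured regularizers, both counts match classical lower bounds. The whole run uses, up to a constant, only as many subgradients as one accurate proximal step needs in the worst case. To our knowledge this is new even on a single machine.

- We give a form of difference compression for non-smooth functions, whose subgradient differences do not vanish at the optimum. Its word length does not depend on $\epsilon$.

Sections 1.1 and 1.2 cover earlier work and notation. Section 2 describes the algorithm, and Section 3 lists the assumptions. Section 4 contains the proofs, followed by a comparison with existing algorithms.

### 1.1 Related Work

Compressing the difference to a reference state (Mishchenko et al., 2019) gives linear convergence for smooth decentralized problems (Liu et al., 2021; Kovalev et al., 2021) and for a shared regularizer (Li et al., 2021). PG-EXTRA (Shi et al., 2015) and NIDS (Li et al., 2019) accept private regularizers, with sublinear guarantees. An asymptotic linear rate is known under partial smoothness and non-degeneracy (Chen et al., 2026).

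Two negative results explain the sublinear rates. Alghunaim et al. (2020) show that a deterministic method with one gradient and one proximal call per node and iteration needs $\Omega(\epsilon^{-1/2})$ iterations, on instances whose dimension grows like $\epsilon^{-1/2}$. Arjevani and Shamir (2015) prove a similar bound on communication rounds for span-type algorithms. Gradient sliding (Lan, 2016) keeps the number of gradients optimal, but its number of subgradients is polynomial in $1/\epsilon$.

Cutting-plane methods converge linearly at a dimension-dependent rate. Their bit complexity was first studied by Tsitsiklis and Luo (1987). Vempala et al. (2020) round each cut in the geometry of the current localization set. Dong et al. (2022) minimize a sum of low-dimensional non-smooth terms with $\widetilde{\mathcal O}(s_1\log(1/\epsilon))$ subgradients. The closest result to ours is Theorem 1.13 of Ghadiri et al. (2024), which uses $\widetilde{\mathcal O}(s_2\log(1/\epsilon))$ bits on a blackboard when each term has a single owner. These methods do not exploit smoothness, so a dense loss costs them $p^2$ bits for each halving of the error.

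SLICE borrows several ideas. The averaging of iterates follows accelerated bundle-level methods (Lan, 2015). Lemma 3 adapts the volume inequality behind the method of inscribed ellipsoids (Tarasov et al., 1988; Khachiyan, 1990). Weighted per-term potentials appear in Ghadiri et al. (2024). Combining a quadratic weight with volume reduction to limit the movement of a center is familiar from nested convex body chasing (Bubeck et al., 2020).

### 1.2 Notation

The norm is Euclidean, and $\mathbb B$ is the closed unit ball of the appropriate dimension. An ellipsoid is written as $\xi+A\mathbb B$ with $A$ symmetric positive definite. A *tangent* of a convex function $g$ at $u$ is an affine function $g(u)+\langle s,\cdot-u\rangle$ with $s\in\partial g(u)$. The solution of (1) is $x^*$, and $\Phi^*=\Phi(x^*)$. With the constants $L,\mu,G$ of Section 3, we put
$$\kappa_f=\frac L\mu,\qquad f=\frac1n\sum_i f_i,\qquad g_{i0}=f_i-\frac\mu2\|\cdot\|^2,\qquad g_j=\frac1n\sum_i g_{ij}\quad(0\le j\le N).$$
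The symbol $\widetilde{\mathcal O}$ hides powers of $\log\Theta$, where $\Theta=2nps_1\kappa_f$. It never hides a dependence on $\epsilon$. In informal statements, $\epsilon$ is measured in units of $G^2/\mu$.

## 2. The Proposed Algorithm

The nodes communicate only through *network sums*: each node supplies one integer, and all nodes learn the total. Local computations are exact.

**Assumption 1 (Network)** *The graph is undirected and connected, and each node knows $n$ and its own index. The nodes are given one of the following:*

1. *a rooted spanning tree;*
2. *a symmetric mixing matrix $W$ supported on the graph, with $W\mathbf 1=\mathbf 1$ and all other eigenvalues in $(-1,1)$, together with the largest and the smallest nonzero eigenvalue of $I-W$. Their ratio is denoted by $\kappa_g$.*

Define
$$w_j=1+\frac{b_js_1}{s_2},\qquad d=\sum_{j=1}^Nw_j(b_j+1),\qquad R=\frac{2dG}{\mu},\qquad V=\mu R^2=2dGR .$$
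Since $\sum_jw_jb_j=2s_1$, we have $N+2\le 2s_1+N\le d\le4s_1$.

**The public model.** All nodes keep the same lists $\mathcal C_0,\dots,\mathcal C_N$ of affine functions, called *cuts*. The list $\mathcal C_j$ models $g_j$ from below and initially contains only the constant $-V$. For $j\ge1$, every cut is an average of $n$ affine *shares*, and node $i$ stores the $i$th share. The initial shares equal $-V$. Let
$$P_j=\{(u,t):\ \|u\|_\infty\le R,\ \ \max_{c\in\mathcal C_j}c(u)\le t\le V\}\subset\mathbb R^{b_j+1}.$$
For $\xi=(x,\tau)\in\mathbb R^p\times\mathbb R^N$, let $\xi_j=(M_jx,\tau_j)$ and
$$E(\xi)=\frac\mu2\|x\|^2+\max_{c\in\mathcal C_0}c(x)+r(x)+\sum_{j=1}^N\tau_j .\tag{2}$$
We call $\xi$ *feasible* if $\xi_j\in P_j$ for all $j$. The minimum of $E$ over feasible points, for the current lists, is denoted by $m$.

Given a tolerance $T>0$, every node solves the same convex problem
$$\underset{\xi,\ A_1,\dots,A_N\succ0}{\text{minimize}}\quad \frac{E(\xi)}T-\sum_{j=1}^Nw_j\log\det A_j\qquad\text{s.t. }\ \xi_j+A_j\mathbb B\subset P_j\ \ (1\le j\le N).\tag{3}$$
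Each facet of $P_j$ contributes one second-order cone constraint. Ties are broken by a common rule. The optimal $\xi$ is the *center*, and its $x$-part is denoted by $z$.

**The compression operator.** Fix a point $u$ and a matrix $S\succ0$ in dimension at most $p$. An affine function $h$ is determined by the number $h(u)$ and the vector $S\nabla h$. To form $\mathcal Q_{u,S}(h)$, round these entries to the nearest multiples of $T/(128dp)$ and subtract the constant $T/4$.

On $u+60dS\mathbb B$, rounding changes $h$ by at most $T(1+60d\sqrt p)/(256dp)\le T/4$. Hence
$$h-\frac T2\le\mathcal Q_{u,S}(h)\le h\qquad\text{on }u+60dS\mathbb B .\tag{4}$$
The result is described by integers of absolute value at most
$$1+\frac{128dp}{T}\max_{u+S\mathbb B}|h| .\tag{5}$$
If $u$ and $S$ are public, the average of $n$ compressed functions is obtained with one network sum per entry.

---

**Algorithm 1** SLICE

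**Input:** $L,\mu,G$ and the number of phases $\Lambda$. **Output:** $x$.

1. $\alpha=\kappa_f^{-1/2}$, $\ x=0$, $\ U=0$; node $i$ sets the affine function $H_i=0$
2. **for** $k=0,\dots,\Lambda-1$ **do**
3. &emsp; $T=2^{-k}V$, $\ \rho=8\sqrt{dT/\mu}$; solve (3) to get $z$
4. &emsp; **repeat**
5. &emsp;&emsp; $y=(1-\alpha)x+\alpha z$; node $i$ computes the tangent $\ell_i$ of $g_{i0}$ at $y$
6. &emsp;&emsp; $H_i\leftarrow H_i+\mathcal Q_{y,\rho I}(\ell_i-H_i)$; add $\frac1n\sum_iH_i$ to $\mathcal C_0$ &emsp; ▷ Communication
7. &emsp;&emsp; $z^+=$ REFINE
8. &emsp;&emsp; $x\leftarrow(1-\alpha)x+\alpha z^+$; $\ \ U\leftarrow(1-\alpha)U+\alpha(m+2dT)+\frac\mu2\|z^+-z\|^2$; $\ \ z\leftarrow z^+$
9. &emsp; **until** $U-m\le3dT$
10. **end for**

---

**Procedure** REFINE

1. Solve (3) to get $\xi=(z,\tau)$ and $A_1,\dots,A_N$. For each $j\ge1$, put $u_j=M_jz$. Let $c_j\in\mathcal C_j$ be a cut that is largest at $u_j$, let $c_{ij}$ be its shares, and put $\sigma_j=\tau_j-c_j(u_j)$.

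2. Node $i$ computes $q_{ij}=\min\{\lfloor 2(g_{ij}(u_j)-c_{ij}(u_j))/T\rfloor,\ 4nd\}$ for all $j$. Define
$$\Delta_j=\frac T{2n}\sum_iq_{ij}-\sigma_j-\frac T2 .$$
For any index set $J$, one network sum reveals $\sum_{j\in J}\Delta_j$.

3. If $\sum_{j=1}^N\Delta_j\le0$, **return** $z$. Otherwise find $j$ with $\Delta_j>0$ by bisection on the index set.

4. Let $u_j+S\mathbb B$ be the projection of $\xi_j+A_j\mathbb B$ onto its first $b_j$ coordinates. Node $i$ forms
$$h_i=(\text{a tangent of }g_{ij}\text{ at }u_j)-c_{ij},\qquad \beta_i=h_i(u_j)+\|S\nabla h_i\| .$$

5. If $\beta_i\le8ndT$ for all $i$, every node sets $\lambda_i=1$. Otherwise there is an *overflow*. The first node $i$ with $\beta_i>8ndT$, found by bisection, sets $\lambda_i=8ndT/\beta_i$, and all other nodes set $\lambda_i=0$.

6. Add to $\mathcal C_j$ the cut with shares $c_{ij}+\mathcal Q_{u_j,S}(\lambda_ih_i)$, and go to step 1.

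---

### 2.1 SLICE as an Accelerated Bundle Method

An inexact proximal method would solve a new non-smooth problem after each gradient. SLICE needs less. It asks that the model be accurate at each $z^+$, and that the squared movements $\|z^+-z\|^2$ have a small sum.

The optimal value of (3) controls both requirements. Whenever the model is inaccurate, REFINE cuts an inscribed ellipsoid, and the value rises by a constant. Whenever the center moves, the value rises in proportion to the squared distance. The total rise is $\mathcal O(d)$ per phase on average, however many gradients the phase uses.

### 2.2 REFINE as Difference Compression

Line 6 is ordinary difference compression, and smoothness keeps its messages short. This argument fails for the functions $h_i$. Near a kink they can be huge compared with $T$ and still nearly cancel across nodes.

Step 5 uses the fact that $h_i(u_j)\ge0$. An increment that is too large to encode can be scaled down, and on its own it still gives a cut that passes near the center or beyond it. Cancellation is avoided because the other nodes contribute nothing. Table 1 lists the resulting complexities.

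| Private terms | $s_2$ | Bits per link, divided by $\log(1/\epsilon)$ |
|---|---|---|
| Separable (weighted $\ell_1$, boxes) | $p$ | $\widetilde{\mathcal O}(p\sqrt{\kappa_f})$ |
| Functions of $N$ public linear forms (generalized lasso) | $N$ | $\widetilde{\mathcal O}(p\sqrt{\kappa_f}+N)$ |
| Groups of size at most $b$ with bounded overlap | $\mathcal O(pb)$ | $\widetilde{\mathcal O}(p(\sqrt{\kappa_f}+b))$ |
| Unstructured | $p^2$ | $\widetilde{\mathcal O}(p(\sqrt{\kappa_f}+p))$ |

Table 1: Special cases of Theorem 9 with a spanning tree.

## 3. Assumptions on Regularity

**Assumption 2 (Strong convexity and smoothness)** *Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\|\nabla f_i(0)\|\le G$.*

**Assumption 3 (Regularizers)** *Each $g_{ij}$ with $j\ge1$ is convex and $G$-Lipschitz, and each $M_j$ has orthonormal rows. The function $r$ is proper, closed and convex, and has a subgradient of norm at most $G$ at $0$.*

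The condition on $M_j$ is a change of variables inside $g_{ij}$. The subgradient condition on $r$ holds for some $G$ after a translation. The constant $G$ enters the results only through a logarithm. After subtracting constants locally, we assume $f_i(0)=g_{ij}(0)=r(0)=0$.

**Remark 1 (Private constraints)** Let the $g_{ij}$ be merely proper, closed and convex. Suppose that the optimality condition of (1) holds with subgradients $s_{ij}\in\partial g_{ij}(M_jx^*)$ of norm at most $G$. Replace each $g_{ij}$ by its envelope $\inf_v\{g_{ij}(v)+G\|\cdot-v\|\}$.

The envelope is $G$-Lipschitz, and it lies between $g_{ij}$ and the tangent with slope $s_{ij}$. So $s_{ij}$ remains a subgradient at $M_jx^*$, and $x^*$ is unchanged. The bound on $\|x-x^*\|$ below therefore covers private constraints as well.

## 4. Convergence Analysis

We begin with two lemmas on problem (3) and one on a single iteration. Section 4.1 then counts oracle calls, and Section 4.2 counts bits.

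Let $F$ be the optimal value of (3) minus $\Phi^*/T$. Whenever $F<\infty$, the minimum is attained, because $E$ is closed and strongly convex in $x$ and each $P_j$ is compact. Lemmas 2 and 3 assume that the values involved are finite. Lemma 4 verifies this along the algorithm. Primes refer to the model after cuts have been added, with $T$ unchanged.

**Lemma 2 (Properties of the center)** *Let $(\xi,A_1,\dots,A_N)$ solve (3).*

*(a) $E(\xi)\le m+dT$.*

*(b) After any cuts are added, $F'\ge F+\frac{\mu}{2T}\|z'-z\|^2$.*

*(c) Let $v$ be feasible with $E(v)\le m+7dT$. If $\omega$ and $2v_j-\omega$ both lie in $P_j$, then $\omega\in\xi_j+60dA_j\mathbb B$.*

**Proof** (a) Let $v$ be feasible with $E(v)=m$, and let $\theta\in(0,1)$. The point $(1-\theta)\xi+\theta v$ with the matrices $(1-\theta)A_j$ satisfies the constraints of (3). Optimality gives
$$0\le\theta\,\frac{m-E(\xi)}T-d\log(1-\theta).$$
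Divide by $\theta$ and let $\theta\to0$.

(b) Adding cuts shrinks the sets $P_j$ and increases $E$. So the new solution is admissible for the old problem, where its objective is no larger than in the new one. The old objective remains convex after $\frac\mu{2T}\|x\|^2$ is subtracted. It therefore exceeds its minimum by at least $\frac\mu{2T}\|z'-z\|^2$ at the new solution.

(c) Put $o=(\xi+v)/2$ and $\delta=(\omega-\xi_j)/4$. The points
$$o_j+\delta=\tfrac14\xi_j+\tfrac12v_j+\tfrac14\omega,\qquad o_j-\delta=\tfrac34\xi_j+\tfrac14(2v_j-\omega)$$
lie in $P_j$. Hence $P_j$ contains $(1-\theta)(\xi_j+A_j\mathbb B)+\theta[o_j-\delta,o_j+\delta]$. By comparing support functions, this set contains the ellipsoid with center $(1-\theta)\xi_j+\theta o_j$ and matrix
$$\big((1-\theta)^2A_j^2+\theta^2\delta\delta^\top\big)^{1/2}.$$
The determinant of this matrix is at least $(1-\theta)^{b_j+1}\det A_j\cdot(1+\theta^2\|A_j^{-1}\delta\|^2)^{1/2}$.

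Use it in (3), together with the point $(1-\theta)\xi+\theta o$ and the matrices $(1-\theta)A_l$ for $l\ne j$. Since $w_j\ge1$ and $E(o)-E(\xi)\le7dT/2$, optimality gives
$$\tfrac12\log\big(1+\theta^2\|A_j^{-1}\delta\|^2\big)\le\tfrac72d\theta-d\log(1-\theta).$$
For $\theta=1/(5d)$ the right side is at most $1$. Thus $\|A_j^{-1}\delta\|\le5d\sqrt{e^2-1}<15d$. ∎

The next lemma shows that any cut passing near the center or beyond it increases $F$ by a fixed amount.

**Lemma 3 (The key inequality)** *Let a cut $c$ be added to $\mathcal C_j$, where $j\ge1$, and put $\psi(u,t)=c(u)-t$. If*
$$\psi(\xi_j)+\tfrac14\|A_j\nabla\psi\|\ge0,\tag{6}$$
*then $F'\ge F+w_j/33$.*

**Proof** Let $\mathcal E$ and $\mathcal E'$ be the old and new ellipsoids of term $j$. We claim that their convex hull contains an ellipsoid $\mathcal E''$, centered at the midpoint of their centers, with
$$\operatorname{vol}(\mathcal E'')^2\ge\tfrac{33}{32}\operatorname{vol}(\mathcal E)\operatorname{vol}(\mathcal E').\tag{7}$$

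The claim is affinely invariant. We may therefore assume $\mathcal E=-\delta+\mathbb B$ and $\mathcal E'=\delta+A\mathbb B$ with $A\succ0$. In these coordinates, scale $\psi$ so that its gradient $s$ is a unit vector, and let $a=\|As\|$. By (6), $\psi(-\delta)\ge-1/4$. Since $\psi\le0$ on $\mathcal E'$, we have $\psi(\delta)+a\le0$. Subtracting gives
$$-2\langle s,\delta\rangle\ge a-\tfrac14 .$$

*Case $a\le1/2$.* Take $\mathcal E''=\frac12(I+A)\mathbb B$, which lies in $\frac12(\mathcal E+\mathcal E')$. The ratio $\operatorname{vol}(\mathcal E'')^2/(\operatorname{vol}\mathcal E\operatorname{vol}\mathcal E')$ is the product of $(1+\lambda)^2/(4\lambda)$ over the eigenvalues $\lambda$ of $A$. Every factor is at least $1$. The smallest eigenvalue is at most $1/2$, so its factor is at least $9/8$.

*Case $a>1/2$.* Let $\chi$ be the support function of the convex hull. For every vector $y$,
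$$\chi(y)+\langle\delta,y\rangle\ge\|y\|,\qquad \chi(y)-\langle\delta,y\rangle\ge\|Ay\| .$$
Adding shows $\chi\ge0$, and multiplying shows $\chi(y)^2\ge\langle y,Ay\rangle+\langle\delta,y\rangle^2$. So the hull contains $\mathcal E''=(A+\delta\delta^\top)^{1/2}\mathbb B$. The volume ratio is now
$$1+\delta^\top A^{-1}\delta\ \ge\ 1+\frac{\langle s,\delta\rangle^2}{\langle s,As\rangle}\ \ge\ 1+\frac{(a-1/4)^2}{4a}\ \ge\ \frac{33}{32}.$$
This proves (7).

In the old problem (3), use the point $(\xi+\xi')/2$, the ellipsoid $\mathcal E''$ for term $j$, and the matrices $(A_l+A_l')/2$ for $l\ne j$. Convexity of $E$, concavity of $\log\det$ and (7) give
$$F\le\tfrac12(F+F')-\tfrac{w_j}2\log\tfrac{33}{32}.$$
Finally, $\log(33/32)\ge1/33$. ∎

Compressed cuts are not global lower bounds, so we must track where they are valid. Let $\xi^*$ be the point with $x$-part $x^*$ and with $\tau_j=g_j(M_jx^*)$. For $j\ge1$, define
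$$D_j=\xi_j^*+\Big\{(u,t):\ \frac VR\|u\|+\Big|t-\frac T4\Big|\le\frac T4\Big\},$$
$$\Omega_j=\{\omega\in P_j:\ 2v_j-\omega\in P_j\text{ for some feasible }v\text{ with }E(v)\le\Phi^*+dT\}.$$
The double cone $D_j$ contains $\xi_j^*$. It lies in the epigraph of $g_j$ because $V/R\ge G$. Both $D_j$ and $\Omega_j$ can only shrink during the algorithm.

**Lemma 4 (One-step progress)** *Under Assumptions 1–3, the following hold throughout Algorithm 1.*

- **(I1)** *Every $c\in\mathcal C_0$ satisfies $c(x^*)\le g_0(x^*)$, and $D_j\subset P_j$ for all $j\ge1$.*
- **(I2)** *For $j\ge1$ and $(u,t)\in\Omega_j$, the $i$th share of every cut in $\mathcal C_j$ is at most $g_{ij}$ at $u$.*
- **(I3)** *$\Phi(x)\le U$, $\ \Phi^*-m\le6dT$, and $\|x-x^*\|\le\rho$.*

*Moreover, each cut that REFINE adds to $\mathcal C_j$ increases $F$ by at least $w_j/33$. The gap $\gamma=U-m$ is nonnegative, and one iteration (lines 5–8) satisfies*
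$$\gamma^+\le(1-\alpha)\gamma+2\alpha dT+T(F^+-F).\tag{8}$$

**Proof** We use induction over the operations of the algorithm.

**Consequences of the invariants.** By (I1), $\xi^*$ is feasible and $E(\xi^*)\le\Phi^*$. Hence $m\le\Phi^*\le U$.

Let $v^\circ$ be obtained from $\xi^*$ by adding $T/4$ to every $\tau_j$. Then $v^\circ$ is feasible, $E(v^\circ)\le\Phi^*+dT$, and $D_j$ is symmetric about $v_j^\circ$. So $F<\infty$ and $D_j\subset\Omega_j$. By Lemma 2(a), the choice $v=\xi$ shows $\xi_j\in\Omega_j$. By (I3) and Lemma 2(c),
$$\Omega_j\subset\xi_j+60dA_j\mathbb B .\tag{9}$$
Evaluating $E$ at $(\xi+\xi^*)/2$ gives $m\le\Phi^*+dT/2-\frac\mu8\|z-x^*\|^2$. Every center therefore satisfies
$$\|z-x^*\|\le\rho .\tag{10}$$

**Initialization.** The function $\Phi$ has a subgradient of norm at most $(N+2)G$ at $0$, so $\|x^*\|\le R/2$. For $j\ge1$ and $\|u\|_\infty\le R$, we have $|g_{ij}(u)|\le G\sqrt{b_j}R\le V/2$. Also $g_0(x^*)\ge-GR\ge-V$. These facts give (I1) and (I2).

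Since $\frac\mu2\|x\|^2+r(x)\ge-G^2/(2\mu)\ge-V$, we have $m\ge-(N+2)V\ge-dV$. Together with $\Phi^*\le\Phi(0)=0$ and $R\le\rho$, this gives (I3).

**Line 6.** By (I3) and (10), $\|y-x^*\|\le\rho$. By (4), the updated $H_i$ satisfies
$$\ell_i-T/2\le H_i\le\ell_i\qquad\text{on }y+60d\rho\mathbb B.\tag{11}$$
In particular $H_i(x^*)\le g_{i0}(x^*)$. Adding a cut cannot decrease $m$, so the invariants persist.

**The test in REFINE.** Lowering every $\tau_j$ to $c_j(u_j)$ keeps the center feasible. Lemma 2(a) then gives
$$\sigma_j\ge0,\qquad\sum_j\sigma_j\le dT .$$
Since $\xi_j\in\Omega_j$, (I2) gives $g_{ij}(u_j)\ge c_{ij}(u_j)$. Thus $q_{ij}\ge0$, and $h_i(u_j)\ge0$ in step 4.

If some $q_{ij}$ equals $4nd$, then $\sum_j\Delta_j\ge2dT-dT-NT/2>0$. So when REFINE returns, no entry is capped, and $g_j(u_j)-\tau_j\le\Delta_j+T$ for every $j$. Consequently
$$\sum_{j=1}^Ng_j(M_jz)\le\sum_{j=1}^N\tau_j+NT .\tag{12}$$
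If REFINE does not return, the selected index satisfies $g_j(u_j)-\tau_j\ge\Delta_j+T/2>T/2$.

**A new cut is valid.** Let $(u,t)\in\Omega_j$. By (9), $u\in u_j+60dS\mathbb B$. By (4), the new share is at most $c_{ij}(u)+\lambda_ih_i(u)$. This is a convex combination of $c_{ij}(u)$ and the value of a tangent, so it is at most $g_{ij}(u)$. Hence (I2) persists.

The set $D_j$ lies in $\Omega_j$ and in the epigraph of $g_j$. None of its points is cut off, so (I1) persists too.

**A new cut makes progress.** We verify (6). Put $\bar h=\frac1n\sum_i\lambda_ih_i$. Then
$$\psi(u,t)=\bar h(u)+\zeta(u)-\big(t-c_j(u)\big),$$
where the affine compression error $\zeta$ takes values in $[-T/2,0]$ on the ellipsoid. Without overflow,
$$\psi(\xi_j)\ge g_j(u_j)-\tau_j-T/2>0 .$$

Now suppose there is an overflow. For an affine function $h$, the norm $\|A_j\nabla h\|$ is half the length of its range on the ellipsoid. This quantity is at most $T/4$ for $\zeta$. It is at most $\sigma_j$ for $t-c_j(u)$, which is nonnegative on the ellipsoid and equals $\sigma_j$ at its center. Also $\bar h(u_j)\ge0$ and $\bar h(u_j)+\|S\nabla\bar h\|=8dT$. Therefore
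$$\psi(\xi_j)+\tfrac14\|A_j\nabla\psi\|\ \ge\ 2dT-\tfrac9{16}T-\tfrac54dT\ >\ 0 .$$
Lemma 3 applies in both cases.

**Line 8.** Let $\ell$ be the tangent of $f$ at $y$, and let $g=\Phi-f$. The new iterate satisfies $x^+-y=\alpha(z^+-z)$, and $L\alpha^2=\mu$. Smoothness of $f$ and convexity of $f$ and $g$ give
$$\Phi(x^+)\le(1-\alpha)\Phi(x)+\alpha\big(\ell(z^+)+g(z^+)\big)+\frac\mu2\|z^+-z\|^2 .$$
By (10) and (11),
$$\ell(z^+)\le\frac\mu2\|z^+\|^2+\frac1n\sum_i\ell_i(z^+)\le\frac\mu2\|z^+\|^2+\max_{c\in\mathcal C_0}c(z^+)+\frac T2 .$$
Together with (12) and Lemma 2(a), this yields
$$\ell(z^+)+g(z^+)\le E(\xi^+)+(N+1)T\le m^++2dT .$$
Thus $\Phi(x^+)\le U^+$. By (10), also $\|x^+-x^*\|\le\rho$. Finally,
$$\gamma^+=(1-\alpha)(U-m^+)+2\alpha dT+\frac\mu2\|z^+-z\|^2 .$$
Now (8) follows from $m^+\ge m$ and Lemma 2(b).

**A new phase.** After $T$ is halved, line 9 guarantees $U-m\le6dT$. Both $\Phi^*-m$ and $\frac\mu2\|x-x^*\|^2$ are at most $U-m$, so (I3) holds. The sets $D_j$ and $\Omega_j$ shrink, so (I1) and (I2) persist. ∎

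### 4.1 Oracle Complexity

Let $K_j$ be the number of cuts added to $\mathcal C_j$. Node $i$ evaluates $f_i$ and its gradient $K_0$ times. For $j\ge1$, it computes $K_j$ subgradients of $g_{ij}$. It evaluates the values of its private terms at $\sum_{j=0}^NK_j$ points.

**Theorem 5 (SLICE)** *Under Assumptions 1–3, Algorithm 1 terminates for every $\Lambda\ge1$. All nodes output the same point $x$, and*
$$\frac\mu2\|x-x^*\|^2\le\Phi(x)-\Phi^*\le\frac{24d^3G^2}{\mu}\,2^{-\Lambda}.$$
*The numbers of cuts satisfy*
$$K_0\le12\sqrt{\kappa_f}\,\Lambda,\qquad\sum_{j=1}^NK_j\le660\,s_1\Lambda,\qquad\sum_{j=1}^Nb_jK_j\le660\,s_2\Lambda .$$
*In particular, any accuracy $\epsilon\le G^2/\mu$ is reached with $\Lambda=\mathcal O\big(\log\frac{2s_1G^2}{\mu\epsilon}\big)$.*

**Proof**

**Range of the potential.** Put $Z=\sum_jw_j\log(R^{b_j}V)$. An ellipsoid in the initial box $P_j$ has $\det A_j\le R^{b_j}V$, by Hadamard's inequality. Initially $m-\Phi^*\ge-dV$, so $F\ge-d-Z$.

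In phase $k$, the set $D_j$ contains the ellipsoid centered at $v^\circ_j$ with $b_j$ semi-axes of length $2^{-k-3}R$ and one of length $2^{-k-3}V$. By (I1), at every moment of that phase,
$$F\le d+(k+3)d\log2-Z .$$

At the end of a phase, every feasible point satisfies $(E-\Phi^*)/T\ge(m-U)/T\ge-3d$. Halving $T$ therefore decreases $F$ by at most $3d$.

Let $\Gamma_k$ be the increase of $F$ during phase $k$. The three bounds give
$$\Gamma_0+\dots+\Gamma_k\le(k+5)d+3kd\le5(k+1)d .\tag{13}$$
This also holds while phase $k$ is unfinished.

**Non-smooth cuts.** Within a phase $F$ never decreases. By Lemma 4 and (13), every call of REFINE terminates, and
$$\sum_{j=1}^Nw_jK_j\le165\,d\Lambda\le660\,s_1\Lambda .$$
Both stated bounds follow, since $w_j\ge1$ and $w_j\ge b_js_1/s_2$.

**Gradients.** Phase $k$ starts with $\gamma\le6dT$. By (8), its first iteration ends with $\gamma^+\le6dT+T(F^+-F)$. Every later iteration starts with $\gamma>3dT$, so
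$$\gamma^+\le\gamma-\alpha dT+T(F^+-F).$$
Since $\gamma\ge0$, the phase has at most $1+\sqrt{\kappa_f}\,(6+\Gamma_k/d)$ iterations. Summing with (13) gives $K_0\le12\sqrt{\kappa_f}\Lambda$.

**Accuracy.** At termination, $\Phi(x)-\Phi^*\le U-m\le3d\cdot2^{1-\Lambda}V$, and $V=4d^2G^2/\mu$. ∎

Taking $N=1$ and $M_1=I$ gives a sliding method whose non-smooth part also converges linearly.

**Corollary 6 (Unstructured regularizers)** *Let each node hold an arbitrary convex $G$-Lipschitz regularizer on $\mathbb R^p$, accessed through values and subgradients. Let $\kappa_f\le p^2$ and $\epsilon\le G^2/\mu$. Then accuracy $\epsilon$ is reached with*
$$\mathcal O\Big(\sqrt{\kappa_f}\log\frac{2pG^2}{\mu\epsilon}\Big)\quad\text{and}\quad\mathcal O\Big(p\log\frac{2pG^2}{\mu\epsilon}\Big)$$
*first-order calls per node to the loss and to the regularizer, respectively.*

**Remark 7 (Optimality)** In general neither count can be improved by more than a constant, already for $n=1$. We use two lower bounds for deterministic first-order methods (Nemirovski and Yudin, 1983). They apply when $\kappa_f\ge4$, $\delta\le p^{-2}$, and $p$ exceeds a constant times $\sqrt{\kappa_f}\log(1/\delta)$.

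- Minimizing a smooth, $\mu$-strongly convex function with $\|x^*\|\le1$ to accuracy $\mu\delta$ takes $\Omega(\sqrt{\kappa_f}\log(1/\delta))$ calls.
- Minimizing a $1$-Lipschitz convex function over the unit ball to accuracy $\delta$ takes $\Omega(p\log(1/\delta))$ calls.

Both tasks reduce to (1) with $G=1$, $\mu=\delta$ and $\epsilon=\delta^2$. For the second, take $f=\frac\mu2\|\cdot\|^2$ and let $r$ be the indicator of the ball. With these parameters, the logarithm in Corollary 6 is $\mathcal O(\log(1/\delta))$.

### 4.2 Communication Complexity

We first record the cost of a network sum. The gossip version is the accelerated iteration of Liu and Morse (2011) with rounded messages.

**Lemma 8 (Exact sums)** *Consider a network sum of integers bounded by $B\ge2$ in absolute value. It costs $\mathcal O(\log(nB))$ bits per link with a spanning tree, and $\mathcal O(\sqrt{\kappa_g}\log^2(nB\kappa_g))$ bits per link with a mixing matrix.*

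**Proof** On a tree, send partial sums toward the root and send the total back.

With a mixing matrix, put
$$\widetilde W=I-\frac{I-W}{\lambda_{\max}(I-W)},\qquad\beta=\big(1-\kappa_g^{-1/2}\big)^2 .$$
Start from the vector of inputs $a^{-1}=a^0$ and iterate
$$a^{l+1}=(1+\beta)\widetilde W\hat a^l-\beta a^{l-1},$$
where the transmitted vector $\hat a^l$ is $a^l$ rounded to multiples of $\eta$.

Let $\lambda$ be an eigenvalue of $\widetilde W$, and let $\zeta_1,\zeta_2$ be the roots of $\zeta^2-(1+\beta)\lambda\zeta+\beta$. The impulse response of the recursion is $\pi_l=\sum_{h=0}^l\zeta_1^h\zeta_2^{l-h}$. For $\lambda=1$ the roots are $1$ and $\beta$. Every other eigenvalue satisfies $0\le\lambda\le1-1/\kappa_g\le2\sqrt\beta/(1+\beta)$, so both of its roots have modulus $\sqrt\beta$. In all cases $|\pi_l|\le l+1$.

Without rounding, the average is preserved, and each other component is multiplied by $\pi_l-\beta\pi_{l-1}$. With rounding, the distance of $a^l$ from the vector of averages is therefore at most
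$$(2l+1)\beta^{l/2}\sqrt nB+2\sqrt n\,\eta l^2 .$$
This is below $1/(2n)$ for a suitable $l=\mathcal O(\sqrt{\kappa_g}\log(nB\kappa_g))$ and $\eta=1/(8n^{3/2}l^2)$. Each node then recovers the sum exactly by multiplying by $n$ and rounding. The same estimate bounds the intermediate iterates, so each message has $\mathcal O(\log(nB\kappa_g))$ bits. ∎

**Theorem 9 (The costs add)** *Under Assumptions 1–3, let $\epsilon\le G^2/\mu$. With a spanning tree, SLICE gives every node a point with $\Phi(x)-\Phi^*\le\epsilon$ after*
$$\mathcal O\Big(\big(p\sqrt{\kappa_f}+s_2+s_1\log(nN)\big)\cdot\log\Theta\cdot\log\frac{2s_1G^2}{\mu\epsilon}\Big)$$
*bits per link. With a mixing matrix, the same bound holds with $\log\Theta$ replaced by $\sqrt{\kappa_g}\log^2(\Theta\kappa_g)$.*

**Proof**

**Number of sums.** Each iteration uses $p+1$ sums in line 6, and one more for the test at which REFINE returns. Each cut added to $\mathcal C_j$ with $j\ge1$ uses $\mathcal O(\log(2nN))$ sums in steps 3 and 5, and $b_j+1$ sums in step 6. By Theorem 5, the total is
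$$\mathcal O\big((p\sqrt{\kappa_f}+s_2+s_1\log(nN))\Lambda\big).$$

**Size of the integers in REFINE.** The integers in steps 3 and 5 are at most $4ndN$. In step 6, $h_i(u_j)\ge0$ gives
$$\max_{u_j+S\mathbb B}|\lambda_ih_i|=\lambda_i\beta_i\le8ndT .$$
By (5), the integers are $\mathcal O(nd^2p)$.

**Size of the integers in line 6.** Let $y^-$ and $\ell_i^-$ belong to the previous iteration. Every phase has at least one iteration, so the previous tolerance is $T$ or $2T$. Hence $\|y^--x^*\|\le\sqrt2\rho$, and $y+\rho\mathbb B\subset y^-+4\rho\mathbb B$.

On $y+\rho\mathbb B$, inequality (11) for the previous iteration gives $|H_i-\ell_i^-|\le T$. By smoothness, both $\ell_i$ and $\ell_i^-$ lie between $g_{i0}-8L\rho^2$ and $g_{i0}$ there. Therefore
$$\max_{y+\rho\mathbb B}|\ell_i-H_i|\le8L\rho^2+T=(512\kappa_fd+1)T .$$
In the very first iteration, let $y^-=0$ and let $\ell_i^-$ be the tangent at $0$. Then $|H_i-\ell_i^-|=|\ell_i^-|\le4G\rho\le4L\rho^2$ on the same ball, which changes only the constant. By (5), the integers are $\mathcal O(\kappa_fd^2p)$.

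All integers thus have $\mathcal O(\log\Theta)$ bits, independently of $\epsilon$ and $G$. Lemma 8 completes the proof. ∎

### 4.3 Connection with Existing Algorithms

Prox-LEAD keeps a reference vector and compresses the distance to it. It needs a common regularizer so that this distance tends to zero. In SLICE the references are affine functions, and they need not converge or agree across nodes. The impossibility result of Alghunaim et al. (2020) is respected, because our rate depends on $s_1$. Read at fixed dimension and with two nodes, their theorem says that the factor $p$ in Corollary 6 is necessary even when proximal oracles are available.

Existing tools give two other linearly convergent approaches to (1). One treats each $f_i$ as a $p$-dimensional term in the algorithm of Ghadiri et al. (2024). The other uses that algorithm for every proximal step of an accelerated proximal gradient method. Table 2 compares them with SLICE. For example, take disjoint groups of size $\sqrt p$ and $\kappa_f=p$. Up to logarithms, both approaches send $p^2$ bits, while SLICE sends $p^{3/2}$.

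| Algorithm | Private terms | Gradients | Bits per link |
|---|---|---|---|
| Prox-LEAD, constant compression variance | ✗ | $\kappa_f\log\frac1\epsilon$ | $p\kappa_f\log\frac1\epsilon$ |
| PG-EXTRA, NIDS | ✓ | $\operatorname{poly}(1/\epsilon)$ | uncompressed |
| Ghadiri et al., $f_i$ as a term | ✓ | $(p+s_1)\log\frac1\epsilon$ | $(p^2+s_2)\log\frac1\epsilon$ |
| Ghadiri et al., as a proximal solver | ✓ | $\sqrt{\kappa_f}\log\frac1\epsilon$ | $\sqrt{\kappa_f}\,(p+s_2)\log^2\frac1\epsilon$ |
| **SLICE** | ✓ | $\sqrt{\kappa_f}\log\frac1\epsilon$ | $(p\sqrt{\kappa_f}+s_2)\log\frac1\epsilon$ |

Table 2: Upper bounds on a fixed network, up to logarithms that do not involve $\epsilon$. The third and fourth rows are our applications of the cited algorithm.

Two parties need $\Omega(p\log(1/\epsilon))$ bits even for well-conditioned smooth problems (Tsitsiklis and Luo, 1987). So the dependence on $\epsilon$ in Theorem 9 is optimal, and the whole bound is optimal up to logarithms when $\kappa_f=\mathcal O(1)$ and $s_2=\mathcal O(p)$. We do not prove a matching bit lower bound in the other regimes.

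## 5. Conclusion

Linear convergence with compressed communication does not require the nodes to share their non-smooth terms. SLICE pays once for the smooth part, at the accelerated rate, and once for the private regularizers, at the cutting-plane rate. The same separation makes its numbers of gradients and subgradients optimal simultaneously.

The results concern bits and oracle calls, and we report no experiments. Every node solves the log-determinant program (3) after each cut, and the analysis assumes that it is solved exactly. The algorithm also uses $\widetilde{\mathcal O}((\sqrt{\kappa_f}+s_1)\log(1/\epsilon))$ sequential exchanges, so it suits networks limited by bandwidth more than by latency. Stochastic and variance-reduced gradients, which Prox-LEAD supports, are not treated here.
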